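# Exact minimax estimation in high-dimensional current status regression with Gaussian covariates, and when the error distribution need not be known

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the model $Y=g(\beta^\top X)+\varepsilon$ with current status data, a known monotone $g$, standard Gaussian covariates and dimension $\log n\ll p\ll n$. We assume that $1/n\le\|\beta\|\le n$ and that the covariance of the censoring indicator with the standardized index stays away from zero. No smoothness or tail condition is imposed on $g$, the error distribution $F$ or the inspection time. The minimax error for the direction of $\beta$ is shown to be $(1+o(1))r_n$, where $r_n$ solves $nr^2I(r)=p$ and $I(r)$ is a smoothed Fisher information. When $F$ is known, a recursively cross-fitted estimator attains this error. If $p^3/n\to\infty$, the same error, including its constant, is attained without knowing $F$. If $p^3/n\to0$, no estimator ignorant of $F$ attains even the order $r_n$ for all $F$. Asymptotic normality and an oracle property are obtained under further stated conditions.

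**Key words:** Adaptive estimation; Cross-fitting; Current status data; Minimax risk; Non-regular model; Oracle property.

## 1 Introduction

A current status observation records only whether an event has occurred by an inspection time. Tian, Wang and Song (2014) studied the continuous generalized linear model for such data with a diverging number $p$ of covariates. They took $F$ to be known and smooth, the Fisher information to be bounded above and below, and $p^3/n\to0$. Under these conditions they studied the rate $\sqrt{p/n}$ and the oracle property of the SCAD estimator.

Two questions remain. The first is how accurate an estimator can be without these regularity conditions. They fail in ordinary situations, including the simulation designs of that paper (Section 4.2). The second is what is lost by not knowing $F$.

For fixed $p$ and unknown smooth $F$, efficient estimation is treated by Cosslett (1987) and Groeneboom and Hendrickx (2018). For binary regression with Gaussian covariates, error bounds that track the signal strength are given by Hsu and Mazumdar (2024), Kuchelmeister and van de Geer (2024), Chardon et al. (2024), Matsumoto and Mazumdar (2025) and Chen and Mazumdar (2026). These bounds hold up to constants or logarithms, and for particular links or restricted classes of links. Exact errors are known when $n/p$ converges and the link is fixed. Opper and Haussler (1991) derived them for the perceptron by the replica method, and Barbier et al. (2019) proved the general formula for a known link.

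This paper answers both questions for the direction of $\beta$ under a Gaussian design with $\log n\ll p\ll n$.

* One scalar equation gives the exact minimax error, whether the information is finite, infinite or changing with $n$.
* The threshold for attaining this error uniformly over unknown $F$ is $p^3\asymp n$. Knowledge of $F$ therefore stops mattering where the theory of Tian et al. (2014) ends.

To our knowledge both results are new. They rest on an inequality special to monotone binary responses: $I(r)$ grows essentially no faster than $1/r$ as $r\downarrow0$.

Several ideas come from elsewhere. Smoothed scores and smoothed Fisher information were used for location problems by Stone (1975) and Gupta et al. (2022). Our scalar recursion is the large-$n/p$ form of the state evolution of approximate message passing (Rangan, 2011; Barbier et al., 2019). We realize it by nested cross-fitting (cf. Schick, 1986) and prove it directly. The lower bound adapts the area argument of Méasson et al. (2008) and Deshpande and Montanari (2014). The heat-flow identities go back to McKean (1966). Alternating isotonic fits with index updates is the idea of Kalai and Sastry (2009).

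Section 2 describes the model and the estimator, and Section 3 states the theorems. Section 4 covers computation and examples, and Section 5 is a discussion. Proofs are in the Appendix.

## 2 Model, smoothed information and estimator

### 2.1 The model

Let
$$Y=g(\beta^\top X)+\varepsilon,\qquad \delta=1(Y\le Z),$$
where $X\sim N(0,I_p)$, $Z$ and $\varepsilon\sim F$ are independent, and $g$ is known and nondecreasing. A known covariance matrix reduces to this case by whitening. We observe $n$ independent copies of $(\delta,X,Z)$. All ingredients may depend on $n$, and the law of $Z$ is arbitrary and unknown.

Put $B=\|\beta\|$, $u=\beta/B$, $\theta=u^\top X$ and $y=1-\delta$. Then
$$\Pr(y=1\mid X,Z)=\pi(Z,\theta),\qquad \pi(z,t)=1-F\{z-g(Bt)\}.$$
Our target is $u$, which determines the support, signs and ratios of the coefficients. The norm $B$ is unknown and need not be identifiable. A constant $Z$ gives binary regression with an arbitrary monotone link.

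### 2.2 Smoothed information

A *link* is a measurable function $q(z,t)\in[0,1]$ that is nondecreasing in $t$. Let $G$ and $V$ be independent standard normal variables, independent of $Z$, and write $c_r=(1-r^2)^{1/2}$. Define
$$q^r(z,v)=E\,q(z,c_rv+rG),\qquad L_r(y\mid z,v)=(q^r)^y(1-q^r)^{1-y},$$
$$s_r=c_r^{-1}\partial_v\log L_r,\qquad I_q(r)=E\,s_r^2(y,Z,V).$$
Here $y$ given $(Z,V)$ is Bernoulli$(q^r)$, and $s_r=0$ where $q^r\in\{0,1\}$. We write $I=I_\pi$.

The *error* of a unit vector $b$ with $b^\top u>0$ is $\rho=\{1-(b^\top u)^2\}^{1/2}$. For such a vector, $\pi^\rho$ is the true link of $y$ on $(Z,b^\top X)$.

The *critical radius* $r_n$ is the solution of
$$n\,r^2I(r)=p. \tag{2.1}$$

### 2.3 The estimator

Set $d=\log n$ if $F$ is known and $d=n^{1/3}$ if it is not. Put $\ell=(pd)^{1/2}$ and $K=(\ell/d)^{1/4}$.

Let $\mathcal Q$ consist of the links $q^r$ with $q(z,t)=1-F\{z-g(B't)\}$. Here $B'$ runs over a geometric grid of ratio $1+n^{-6}$ covering $[1/(2n),n]$, and $\arcsin r$ runs over a grid of mesh $n^{-6}$. If $F$ is unknown, it ranges over all nondecreasing functions with values in $[0,1]$.

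Given a unit vector $b$ and an auxiliary sample of size $2m$, the *fitted score* $f$ is built as follows.

* On the first $m$ observations, choose $\hat q\in\mathcal Q$ whose log-likelihood for $y$ given $(Z,b^\top X)$ is within $1$ of the supremum.
* Let $a(z,\lambda)=\lambda^2E(s_\lambda^2\mid Z=z)$, computed for $\hat q$. Let $\lambda$ be the smallest power of $2$ in $[n^{-2},1/4]$ such that $\sum_l a(Z_l,\lambda)\ge\ell$ on the other $m$ observations. If there is none, take $\lambda=1/4$.
* Let $f_0$ be the score $s_\lambda$ of $\hat q$, truncated to $[-K/\lambda,K/\lambda]$. Put $f(y,z,v)=Ef_0(y,z,c_\lambda v+\lambda G)$.

With $f'=\partial_vf$, the *update* from a further block of observations is
$$S(b)=\sum_l\{X_l\,f(y_l,Z_l,b^\top X_l)-b\,f'(y_l,Z_l,b^\top X_l)\}. \tag{2.2}$$

The estimator has tuning constants $\eta\in(0,1/9)$ and integers $M>T$. Each step uses new observations.

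**Step 1.** Let $b$ be the normalized sum $\sum_l X_ly_l$ over $m_0=\lceil\sqrt{np}\,\rceil$ observations.

**Step 2.** For $m=2m_0,4m_0,\dots$ up to $\eta n$, fit $f$ on $2m$ observations and replace $b$ by the normalized update from $m$ more. Call the result $b_0$.

**Step 3.** Take $T$ auxiliary samples of size $2\lfloor\eta n/T\rfloor$ and $M$ blocks of size $\lfloor(1-9\eta)n/M\rfloor$. Put $b_0(\mathcal S)=b_0$. For $j=1,\dots,T$ and each set $\mathcal S$ of $M-T+j$ blocks, define the unit vector
$$b_j(\mathcal S)\ \propto\ \sum_{i\in\mathcal S}S_i\{b_{j-1}(\mathcal S\setminus\{i\})\}. \tag{2.3}$$
Here $S_i$ is the update from block $i$, with its score fitted on auxiliary sample $j$.

The output is $\hat u=b_T(\{1,\dots,M\})$. We also put $\hat r^2=p\sum f^2/\|\sum_iS_i\|^2$, where both sums are over the terms of this last update.

## 3 Asymptotic properties

We use the following conditions.

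**(A1)** $E(\theta y)\ge\gamma$ for a constant $\gamma>0$, and $1/n\le B\le n$.

**(A2)** $p/n\to0$ and $p/\log n\to\infty$.

Under these conditions, Lemma A.1 shows that (2.1) has a unique solution for large $n$, and that $cp/n\le r_n\le C\sqrt{p/n}$.

**Theorem 3.1 (Lower bound).** *Assume (A1) and (A2), and let $u$ be uniform on the unit sphere. For every $\nu<1$ and every estimator $\tilde u$, even one that knows $F$, $B$ and the law of $Z$,*
$$\Pr(\|\tilde u-u\|\le\nu r_n)\to0 .$$

**Theorem 3.2 (Attainment and adaptation).** *Assume (A1) and (A2). Suppose that either $F$ is known, or $F$ is unknown and $p^3/n\to\infty$. There are tuning sequences $\eta\to0$ and $T,M\to\infty$, depending only on $\gamma$ and the sequence $p$, with $2^M\le n$, such that the following hold uniformly over all models satisfying (A1).*

(1) *$\|\hat u-u\|/r_n\to1$ and $\hat r/r_n\to1$ in probability.*

(2) *If the unit vectors $a$ satisfy $\limsup|a^\top u|<1$ and $\sqrt p\,r_n|a^\top u|\to0$, then*
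$$\frac{\sqrt p\;a^\top(\hat u-u)}{\hat r\,\{1-(a^\top\hat u)^2\}^{1/2}}\xrightarrow{D}N(0,1).$$

**Remark 3.1.** The condition $\sqrt p\,r_n|a^\top u|\to0$ holds for every $a$ if $p^2/n\to0$. It holds throughout (A2) if $|a^\top u|=O(p^{-1/2})$. Theorem 3.1 also gives the lower bound $(1-o(1))Br_n$ for estimating $\beta$. This bound is attained by $\hat B\hat u$ whenever an estimator with $\hat B/B-1=o_P(r_n)$ is available.

**Theorem 3.3 (Failure of adaptation).** *Let $g(t)=t$ and $B=1$, and fix any law of $Z$. Suppose $p\to\infty$ and $p^3/n\to0$. There are constants $\gamma,c,C>0$ and classes $\mathcal F_n$ of error distributions satisfying (A1) such that, for large $n$,*
$$\sup_{F\in\mathcal F_n}r_n(F)\le C\Big(\frac{p^3}{n}\Big)^{1/10}\sqrt{\frac pn},\qquad \inf_{\tilde u}\ \sup_{F\in\mathcal F_n,\;u}\Pr\Big(\|\tilde u-u\|\ge c\sqrt{\frac pn}\Big)\ge\frac12 .$$

**Remark 3.2.** Under (A2), each $r_n(F)$ is attainable when $F$ is known. Ignorance of $F$ thus costs a diverging factor when $p^3/n\to0$, and nothing when $p^3/n\to\infty$. Theorem 3.3 concerns uniformity over $F$; it does not exclude adaptation within a smooth class.

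**Corollary 3.4 (Oracle property).** *Let $p$ be arbitrary and let $\beta$ have support $\mathcal A$ of size $k$. Assume the conditions of Theorem 3.2 with $k$ in place of $p$. Suppose that $\min_{j\in\mathcal A}|u_j|\sqrt{m/\log p}\to\infty$ for a given $m=o(n)$. Define*
$$\hat{\mathcal A}=\Big\{j:\Big|\sum_{l\le m}X_{lj}y_l\Big|\ge2\sqrt{m\log p}\Big\},$$
*and compute $\hat u$ from these covariates and the remaining observations. Then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$. The conclusions of Theorem 3.2 hold with $k$ in place of $p$, for $a$ supported on $\mathcal A$.*

By Theorem 3.1, this error cannot be improved even when $\mathcal A$ and $F$ are both known.

## 4 Computation and examples

### 4.1 Computation

The estimator needs $O(2^M+\log n)$ link fits. We count a Gaussian integral of a known function as one operation. If $F$ is known, $\mathcal Q$ has polynomial size, so the estimator runs in polynomial time.

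Suppose $F$ is unknown and $g$ is linear. Then $\pi^\rho(z,v)=1-\tilde F(z-\tilde Bv)$ for some $\tilde F$ and $\tilde B$. The grid for $r$ can therefore be dropped, and each fit is an isotonic regression for every value of $B'$. If $Z$ is constant, one isotonic regression on $b^\top X$ suffices, and $g$ need not be known either. The proofs are unchanged in both cases, and the running time is again polynomial. We make no such claim for unknown $F$ in general.

### 4.2 Examples

Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Example 1 (Regular models).** For a fixed absolutely continuous link with finite Fisher information $I(0)$, martingale convergence gives $I(r)\uparrow I(0)$. Hence $r_n^2\sim p/\{nI(0)\}$.

**Example 2 (No noise).** If $\pi=1(t>t_0)$, then $\pi^r(v)=\Phi\{(c_rv-t_0)/r\}$. A change of variable gives $I(r)\sim c_*\phi(t_0)/r$, where $c_*=\int\phi^2/\{\Phi(1-\Phi)\}\approx1.806$. Hence
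$$r_n\sim \frac{p}{c_*\phi(t_0)\,n}.$$
For $t_0=0$ the misclassification rate is about $0.442\,p/n$. This is the constant of Opper and Haussler (1991), here valid throughout (A2).

**Example 3 (The designs of Tian et al.).** These have $k\asymp n^{1/4}$ nonzero coefficients of constant size, so $B^2\asymp k$. The inspection time has a fixed spread. We read their censoring rate as $\Pr(\delta=0)=1/4$, put $t_0=\Phi^{-1}(3/4)$, and work on the true support.

For $g(t)=t$, the density of $Z-Bc_rV$ is $O(1/B)$ and is locally asymptotic to $\phi(t_0)/B$. Since $Br_n\to0$, Scheffé's lemma gives
$$I(r_n)\sim B\phi(t_0)\int \frac{F'^2}{F(1-F)} .$$
Every estimator of $\beta$ therefore has minimax squared error of order at least $k^{3/2}/n$, rather than $k/n$.

For $g=\exp$, the link is within $L^1$ distance $n^{-2}$ of a step located at $t_0+o(1)$. Theorems 3.1 and 3.2 then transfer Example 2 and give $r_n\sim k/\{c_*\phi(t_0)n\}$.

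## 5 Discussion

Equation (2.1) takes the place of the information bound for the models considered here. Its solutions range from order $p/n$ to order $\sqrt{p/n}$. Contrasts satisfying the conditions of Theorem 3.2(2) are asymptotically normal over this whole range, even when the Fisher information is infinite.

The results are asymptotic, and the tuning sequences are obtained by a diagonal argument. We have not studied finite-sample performance. The proofs use the Gaussian design throughout. Other designs, the boundary $p^3\asymp n$ and optimal estimation of $B$ are not treated.

## A Appendix

Constants $c,C$ depend only on $\gamma$ and on any tuning constants held fixed. The sequence of models is arbitrary, so all limits are uniform. For functions, $\|\cdot\|$ is an $L^2$ norm. Define $\rho\oplus\lambda$ by $c_{\rho\oplus\lambda}=c_\rho c_\lambda$, so that $(q^\rho)^\lambda=q^{\rho\oplus\lambda}$.

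Let $q$ be a link, $\xi$ standard normal, and $(\xi,\xi')$ independent of $Z$. Then
$$E|q(Z,\xi)-q(Z,\xi')|\le2\{E(\xi-\xi')^2\}^{1/3}. \tag{A.1}$$
Indeed, $E\{q(Z,\xi+e)-q(Z,\xi-e)\}\le e$ and $\Pr(|\xi-\xi'|>e)\le E(\xi-\xi')^2/e^2$. Balancing the two bounds gives (A.1).

A dot denotes $c_r^{-1}\partial_v$. With $\mathcal H$ denoting entropy and $\theta=c_rV+rG$, put $\Psi(r^2)=\mathcal H(y\mid Z,V)-\mathcal H(y\mid Z,\theta)$.

**Lemma A.1.** *For any link and $0<r<1$,*
$$4\{E(\theta y)\}^2\le I(r)\le r^{-2},\qquad I'(r)=-2rE\dot s_r^2,\qquad \Psi(R)=\tfrac12\int_0^RI(\sqrt x)\,dx .$$
*For $r\le1/2$,*
$$E\dot s_r^2+Es_r^4\le C\{1+I(r)/r^2\}. \tag{A.2}$$
*If also $E(\theta y)\ge\gamma$, then for $0<r\le r'\le1/2$,*
$$e^{-C\sqrt{r'}}\,\frac r{r'}\le \frac{I(r')}{I(r)}\le1. \tag{A.3}$$

*Proof.* Put $x=c_rv$, $R=r^2$ and $P(x)=Eq(z,x+rG)$. With $He_j$ the Hermite polynomials,
$$\partial_x^jL/L=r^{-j}E\{He_j(G)\mid y,Z,V\}.$$
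These ratios have all moments, locally uniformly in $r$, which justifies the differentiations and integrations by parts below. The case $j=1$ gives $I\le r^{-2}$. Also $I\ge4(E\dot P)^2=4\{E(\theta y)\}^2$.

We have $\partial_RL=\ddot L/2$, while the density of $c_rV$ solves the backward heat equation. Moreover,
$$(\partial_R-\tfrac12\partial_x^2)(Ls^2)=-L\dot s^2,\qquad(\partial_R-\tfrac12\partial_x^2)(L\log L)=-\tfrac12Ls^2 .$$
These identities give the formulas for $I'$ and $\Psi$, since $\Psi(0+)=0$ by (A.1).

By monotonicity, $\dot P$ is the Gaussian convolution of a positive measure. Hence $\log\dot P+x^2/(2r^2)$ is convex, that is, $\ddot P^2-\dot P\,\partial_x^3P\le\dot P^2/r^2$. Direct differentiation shows that
$$2\sum_yL\dot s^2=\frac{\ddot P^2-\dot P\,\partial_x^3P}{P(1-P)}+\partial_x\sum_yLs\dot s,\qquad \partial_x(Ls^3)=Ls^4+3Ls^2\dot s .$$
Integration by parts and the Cauchy–Schwarz inequality give
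$$2\|\dot s\|^2\le I/r^2+\|\dot s\|\,\|Vs\|/c_r,\qquad\|s^2\|\le3\|\dot s\|+\|Vs\|/c_r .$$
Since $\|Vs\|^2\le\sqrt3\,\|s^2\|$, it follows that $\|s^2\|\le C(1+\|\dot s\|)$ and
$$2\|\dot s\|^2\le I/r^2+C(1+\|\dot s\|)^{3/2}.$$
This proves (A.2). If $I\ge4\gamma^2$, it further gives $2\|\dot s\|^2\le(1+C\sqrt r)I/r^2$. Thus $-rI'/I\le1+C\sqrt r$, and integration gives (A.3). ∎

In particular, $r^2I(r)$ is strictly increasing near zero and lies between $4\gamma^2r^2$ and $Cr$. This proves the assertions about $r_n$ in Section 3. We write $r_m$ for the radius at sample size $m$ and the same $p$.

Let $\omega=(\theta,Z,y)$, and let $W$ be an independent standard normal variable. Put $V_r=c_r\theta+rW$ and $\sigma_r(\omega,W)=s_r(y,Z,V_r)$.

**Lemma A.2.** *Assume (A1), and let $G'$ be a further independent standard normal variable.*

(1) *If $r=\rho\oplus\lambda$ and $V'=c_\lambda V_\rho+\lambda G'$, then $E(\sigma_\rho\mid y,Z,V')=s_r(y,Z,V')$.*

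(2) *If $r\to0$ and $\rho/r\to1$, then $E(\sigma_\rho-\sigma_r)^2=o\{I(r)\}$.*

*Proof.* Part (1) follows by differentiating $L_r(y\mid z,v)=EL_\rho(y\mid z,c_\lambda v+\lambda G)$.

For (2), assume $\rho<r$ by symmetry. Write $V'=c_r\theta+rW'$. The correlation of $W'$ and $W$ is $\kappa=c_\lambda\rho/r\to1$. By (1) and (A.3),
$$E\{\sigma_\rho(\omega,W)-\sigma_r(\omega,W')\}^2=I(\rho)-I(r)=o\{I(r)\}.$$
A Hermite expansion in $W$, the bound $1-\kappa^j\le j(1-\kappa)$ and (A.2) give
$$E\{\sigma_r(\omega,W')-\sigma_r(\omega,W)\}^2\le2(1-\kappa)E(\partial_W\sigma_r)^2\le C(1-\kappa)I(r).\qquad∎$$

The next lemma turns Hellinger accuracy of a link into accuracy of its smoothed score. Norms are taken with respect to counting measure in $y$ and the law of $(Z,V)$.

**Lemma A.3.** *Let $q$ and $q_*$ be links at Hellinger distance $h$, where $q_*$ satisfies $E(\theta y)\ge\gamma/2$. At level $\lambda\le1/2$, write $\psi=\lambda s_\lambda$ and $A=\lambda^2I_q(\lambda)$, and define $\psi_*,A_*$ likewise. Then*
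$$|\sqrt A-\sqrt{A_*}|\le\Delta:=\|\psi\sqrt L-\psi_*\sqrt{L_*}\|\le C(h^{1/2}A_*^{1/4}+h).$$
*If $\psi_K$ is $\psi$ truncated to $[-K,K]$, then*
$$\|(\psi_K-\psi_*)\sqrt{L_*}\|\le Kh+C(\sqrt A+\lambda^2)/K+\Delta .$$

*Proof.* Put $D=\sqrt L-\sqrt{L_*}$. Smoothing does not increase Hellinger distance, so $\|D\|\le h$. We have $\partial_x\sqrt L=s\sqrt L/2$ and $\partial_x^2\sqrt L=(\dot s/2+s^2/4)\sqrt L$. Integration by parts and (A.2) give
$$\Delta^2=4\lambda^2\|\dot D\|^2\le4\lambda^2h\,(\|\ddot D\|+\|V\dot D\|/c_\lambda)\le Ch(\sqrt A+\sqrt{A_*}+\lambda^2).$$
Now use $\lambda^2\le C\sqrt{A_*}$ and $\sqrt A\le\sqrt{A_*}+\Delta$. For the last assertion, write
$$(\psi_K-\psi_*)\sqrt{L_*}=-\psi_KD+(\psi_K-\psi)\sqrt L+(\psi\sqrt L-\psi_*\sqrt{L_*}),$$
and apply $|\psi_K-\psi|\le\psi^2/K$ with (A.2). ∎

Under the hypotheses of Theorem 3.2 we have $\log n\lesssim d\ll\ell\ll p$ and $K\to\infty$. Also $K^2/\ell=o(1/\log n)$.

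**Lemma A.4.** *Assume the hypotheses of Theorem 3.2. Let $b$ have error $0<\rho\le(p/n)^{1/8}$, and let $\sqrt{np}\le m\le n$. Put $I_*=I(\rho\oplus\lambda)$. With probability $1-O(1/n)$, the fitted score satisfies*
$$m\lambda^2I_*\asymp\ell,\qquad\lambda=o\{\max(\rho,r_m)\},\qquad|f|\le K/\lambda,\qquad Ef'^2\le2I_*/\lambda^2,$$
$$Ef^2\le(1+o(1))I_*,\qquad Efs_\rho=(1+o(1))I_*,\qquad E(f-s_\rho)^2\le I(\rho)-I_*+o(I_*).$$

*Proof.* We use two published results.

* Monotone $[0,1]$-valued functions have $L^2$ bracketing entropy at most $C/e$ at scale $e$, for every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).
* Suppose a class of densities contains the truth and its Hellinger bracketing entropy $H$ satisfies $\int_0^{2e}H(cx)^{1/2}dx\le c\sqrt m\,e^2$. Then, with probability at least $1-4\exp(-cme^2)$, every member with log-likelihood ratio at least $-cme^2$ is within Hellinger distance $e$ of the truth (Wong and Shen, 1995, Theorem 1). Here $c$ is an absolute constant.

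By (A.1), $q_*=\pi^\rho$ is within $O(n^{-4})$ in $L^1$ of a member of $\mathcal Q$. With probability $1-O(n^{-3})$, the sample can therefore be coupled to one drawn from that member.

If $F$ is known, $H\le C\log n$. If it is unknown, bracket $\sqrt F$ and $\sqrt{1-F}$ at each grid point, under the law of $Z-g(B'\theta)$. Averaging the squared brackets over $G$ does not increase their Hellinger width, by Minkowski's inequality. Thus $H(e)\le C/e+C\log n$. In both cases,
$$h^2(\hat q,q_*)\le Cd/m=o(\ell/m)$$
with probability $1-O(1/n)$.

Next, $0\le a(z,\lambda)\le1$. By Chernoff's bound, outside an event of probability $O(1/n)$ the following hold at every dyadic $\lambda$. Reaching the threshold implies $mA\ge\ell/2$, and not reaching it implies $mA\le2\ell$. Lemma A.3 turns these into $mA_*\ge\ell/3$ and $mA_*\le3\ell$, where $A_*=c_\rho^2\lambda^2I(\rho\oplus\lambda)$.

Since $c\lambda^2\le A_*\le C\lambda$, the threshold is reached at $\lambda=1/4$ and is not reached at the smallest grid value. As $A_*(\lambda)\le4A_*(\lambda/2)$, the selected $\lambda$ satisfies $mA_*\asymp\ell$.

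Put $\bar\rho=\max(\rho,r_m)$. By (A.3),
$$\frac{\lambda^2}{\bar\rho(\bar\rho+\lambda)}\le C\frac{\lambda^2I_*}{\bar\rho^2I(\bar\rho)}\le C\frac{\ell}{p}\to0,$$
so $\lambda=o(\bar\rho)$.

Finally, $Kh/\sqrt{A_*}\to0$ and $c_\rho\to1$. Lemma A.3 therefore gives $E(f_0-s_{\rho\oplus\lambda})^2=o(I_*)$, with both functions evaluated at the variable $V'$ of Lemma A.2. The remaining claims follow from Lemma A.2(1), Jensen's inequality and the formula $f'=(c_\lambda/\lambda)E\{Gf_0(y,z,c_\lambda v+\lambda G)\}$. ∎

We now compute the moments of an update. Write $b=c_\rho u+\rho v$ and $X=\theta u+N$ with $v,N\in u^\perp$. Then $N$ is independent of $\omega$, and $b^\top X=V_\rho$ with $W=v^\top N$. For a function $\varphi(\omega,W)$, define
$$\mathcal D_v\varphi=N\varphi-v\,\partial_W\varphi .$$
Gaussian integration by parts gives
$$E(\mathcal D_v\varphi\mid\omega)=0,\qquad E\|\mathcal D_v\varphi\|^2=(p-1)E\varphi^2+E(\partial_W\varphi)^2. \tag{A.4}$$

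The component of a summand of (2.2) in $u^\perp$ is $\mathcal D_vf$, so the mean of the summand is a multiple of $u$. Its inner product with $b$ is $E(V_\rho f-f')=c_\rho Efs_\rho$. Hence the mean is $(Efs_\rho)u$.

On the event of Lemma A.4, we have $E(\theta f-c_\rho f')^2\le C(K^2+I_*)/\lambda^2$ and $Ef^4\le CK^2I_*/\lambda^2$. For a new block of size $m'\asymp m$, it follows that
$$E\,u^\top S=(1+o(1))m'I_*,\qquad\operatorname{var}(u^\top S)+\operatorname{var}\Big(\sum f^2\Big)\le C\,\frac{K^2}{\ell}\,(m'I_*)^2. \tag{A.5}$$

The following lemma shows that cross-fitted updates behave as if they were independent. It allows an extra Gaussian observation, which is needed for the lower bound.

**Lemma A.5.** *Assume the hypotheses of Theorem 3.2. Take a fixed number $M$ of blocks of size $m\asymp n$, an auxiliary sample of size $\asymp n$, and $Q=tu+\sqrt t\,N_0$ with $N_0\sim N(0,I_p)$ and $t\ge0$, all independent. Let $b_i$ be a function of $Q$, of the blocks other than $i$, and of further independent variables. Suppose its error satisfies $\rho_i/r\to1$ in probability, where $r\asymp r_n$ is deterministic. Put $S=Q+\sum_iS_i(b_i)$ and $t_*=t+MmI(r)$. Then, in probability,*
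$$\frac{u^\top S}{t_*}\to1,\qquad\frac{\|S^\perp\|^2}{p\,t_*}\to1,\qquad\frac{\sum f^2}{MmI(r)}\to1,$$
*where $S^\perp$ is the component of $S$ in $u^\perp$.*

*Proof.* Write $I=I(r)$ and $\Omega=mpI$. Lemma A.4 gives $\lambda=o_P(r)$, so $I_*/I\to1$ by (A.3). The first and third limits follow from Lemma A.4 and (A.5).

*Polynomial approximation.* Let $\tilde f=\sum_{j\le k}a_j(\omega)He_j(W)/\sqrt{j!}$ be the Hermite projection of $\sigma_r$. By (A.2),
$$E(\partial_W\tilde f)^2\le CI,\qquad E(\sigma_r-\tilde f)^2\le CI/k,\qquad Ea_j^4\le CI/r^2 .$$
Put $\xi(v)=\mathcal D_v\tilde f$ and $\tilde S_i=\sum_{l\in i}\xi_l(v_i)$, where $v_i$ is the unit vector in $u^\perp$ determined by $b_i$.

Condition on $b_i$ and its fitted score $f_i$. Lemmas A.2 and A.4 give $E(f_i-\sigma_r)^2=o_P(I)$ and $\rho_i^2Ef_i'^2=O_P(Ip/\ell)=o_P(pI)$. By (A.4), the conditional mean of $\|S_i^\perp-\tilde S_i\|^2$ is at most $\{C/k+o_P(1)\}\Omega$. It therefore suffices to analyze the $\tilde S_i$ for fixed $k$ and then let $k\to\infty$. Constants may now depend on $k$.

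*Norms.* For fixed $v$, the vector $\xi(v)$ is centered and has covariance at most $CI$ times the identity. Also $E\|\xi(v)\|^4\le Cp^2I/r^2$. Since $mr^2I\asymp p$,
$$mE\|\xi\|^4+m^2\|E\xi\xi^\top\|_F^2\le C\Omega^2/p. \tag{A.6}$$
Consequently $\|\tilde S_i\|^2=mpE\tilde f^2+o_P(\Omega)$ and $E\|\tilde S_i\|^4\le C\Omega^2$. The covariance bound also gives $\langle Q^\perp,\tilde S_i\rangle=O_P(\sqrt{t\Omega})=o_P(pt_*)$.

*Orthogonality.* It remains to prove that $\langle\tilde S_1,\tilde S_2\rangle=o_P(\Omega)$. Write $\tilde S_i\tilde S_i^\top=D_i+U_i$, where $D_i=\sum_l\xi_l\xi_l^\top$. By (A.6), $E\|D_i\|_F^2\le C\Omega^2/p$. Hence
$$E\langle\tilde S_1,\tilde S_2\rangle^2\le E\langle U_1,U_2\rangle+C\Omega^2/\sqrt p. \tag{A.7}$$

Let $\mathbf H_j(N)$ be the Hermite tensor of order $j$. It satisfies $\mathcal D_vHe_j=\mathbf H_{j+1}[\,\cdot\,,v^{\otimes j}]$. Different orders are orthogonal, and $E\langle\mathbf H_j,A\rangle^2\le j!\|A\|_F^2$ for every array $A$.

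Thus $\xi(v)=\Gamma\Lambda(v)$, where $\Lambda(v)=(v^{\otimes j})_{j\le k}$ has squared norm $k+1$. The centered random matrix $\Gamma$ does not depend on $v$, and $E\langle\Gamma,A\rangle^2\le(k+1)I\|A\|_F^2$.

After vectorization, $U_1=\mathbf U_1x_2$ and $U_2=\mathbf U_2x_1$, where
$$\mathbf U_i=\sum_{l\ne l'\in i}\Gamma_l\otimes\Gamma_{l'},\qquad x_2=\Lambda(v_1)^{\otimes2},\qquad x_1=\Lambda(v_2)^{\otimes2}.$$
Distinct unordered pairs $\{l,l'\}$ are uncorrelated, so $E\langle\mathbf U_i,A\rangle^2\le Cm^2I^2\|A\|_F^2$. By duality,
$$\|E(\zeta\mathbf U_i)\|_F^2\le Cm^2I^2E\zeta^2\quad\text{for every scalar random variable }\zeta .$$

Condition on everything except blocks 1 and 2. Then $(\mathbf U_1,x_1)$ is a function of block 1 and $(\mathbf U_2,x_2)$ is a function of block 2. Independence and the Cauchy–Schwarz inequality give
$$E\langle U_1,U_2\rangle=\sum_{e,j,j'}E\{\mathbf U_1(e,j)x_1(j')\}\,E\{\mathbf U_2(e,j')x_2(j)\}\le Cm^2I^2=C\Omega^2/p^2 .$$
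Together with (A.7), this proves the lemma. ∎

We next record the resulting scalar recursion. By (A.3), every subsequence has a further subsequence along which
$$I(r_n\sqrt x)/I(r_n)\to\iota(x)$$
locally uniformly on $(0,\infty)$. We work along such a subsequence. The limit $\iota$ is nonincreasing, $\sqrt x\,\iota(x)$ is nondecreasing, and $\iota(1)=1$.

Run (2.3) with blocks of total size $\sim an$, adding $Q$ with $t=\tau p/r_n^2$ to each sum. Suppose the squared error of $b_0$, divided by $r_n^2$, tends to $x_0\in(0,\infty)$. By Lemma A.5 and induction, the same ratio for $b_j(\mathcal S)$ tends to $x_j$, where
$$\frac1{x_j}=\tau+a\,\frac{M-T+j}{M}\,\iota(x_{j-1}). \tag{A.8}$$
The map $\log x\mapsto-\log\{\tau+a\iota(x)\}$ is $\tfrac12$-Lipschitz. Hence $1/x=\tau+a\iota(x)$ has a unique root $x(a,\tau)$, with $x(1,0)=1$, and
$$\Big|\log\frac{x_T}{x(a,\tau)}\Big|\le2^{-T}\Big|\log\frac{x_0}{x(a,\tau)}\Big|+2\Big|\log\Big(1-\frac TM\Big)\Big|. \tag{A.9}$$

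**Proof of Theorem 3.1.** Let $\mathsf D$ denote the data, together with any independent randomization. Let $\mathsf E$ be the indicator of the event in the theorem. Pass to a subsequence along which $\Pr(\mathsf E=1)\to P_\infty$.

Let $Q_t=tu+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion, and parametrize $t=\tau p/r_n^2$. Write $\mathcal I$ for mutual information and $\mathsf m(\cdot)$ for the minimum mean squared error of $u$ given the listed variables.

*(i) Upper bounds on the Bayes error.* Let $\mathsf D_a$ be the first $\lfloor an\rfloor$ observations, and fix $\tau>0$. Apply (A.9) with known $F$, with $b_0=Q_t/\|Q_t\|$, and with an arbitrarily small share of $\mathsf D_a$ used for auxiliary samples. Replace the output by $Q_t/t$ whenever it lies farther than $3\sqrt{p/t}$ from $Q_t/t$. Since $x_T\le1/\tau$, this replacement has vanishing probability, and it makes the scaled squared error uniformly integrable. Therefore
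$$\limsup\ \mathsf m(Q_t,\mathsf D_a)/r_n^2\le x(a,\tau).$$
Using $\tilde u$ instead on $\{\mathsf E=1\}$, when this is better, gives
$$\limsup\ \mathsf m(Q_t,\mathsf D,\mathsf E)/r_n^2\le x(1,\tau)-P_\infty\{x(1,\tau)-\nu^2\}_+ . \tag{A.10}$$

*(ii) The Bayes error without data.* Given $Q_t$, put $\kappa=\|Q_t\|$. The variable $w=u^\top Q_t/\kappa$ has density proportional to $e^{\kappa w}(1-w^2)^{(p-3)/2}$. Integration by parts gives $\kappa E(1-w^2)=(p-1)Ew$. The posterior error $1-(Ew)^2$ is thus at least $(p-1)Ew/\kappa$, and hence at least $(1-p/\kappa)(p-1)/\kappa$. Since $\kappa/t\to1$ in probability,
$$\liminf\ \mathsf m(Q_t)/r_n^2\ge1/\tau. \tag{A.11}$$

*(iii) An upper bound on information.* Divide the data into a fixed number of batches. Before a batch, let $b$ be the direction of the posterior mean given $Q_t$ and the earlier batches. Let $\alpha$ be its angle with $u$. Then $E\sin^2\alpha$ is at most the current Bayes error $\mathsf m$.

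Reveal $\hat\alpha$, the angle rounded to a multiple of $n^{-6}$, at an information cost of $O(\log n)$. Predict each new $y$ with probability
$$n^{-2}+(1-2n^{-2})\,E_G\,\pi(Z,\,b^\top X\cos\hat\alpha+G\sin\hat\alpha).$$
By (A.1), the expected logarithmic loss is at most $\mathcal H(y\mid Z,\theta)+E\Psi(\sin^2\alpha)+O(n^{-2})$.

Conditional entropy is at most this loss, and $\Psi$ is concave and nondecreasing. A batch of size $m$ therefore carries information at most $m\Psi(\mathsf m)+O(\log n)$.

By Lemma A.1, $(n/p)\Psi(r_n^2x)\to\bar\Psi(x):=\frac12\int_0^x\iota$. Summing over batches, using (i) and $\log n=o(p)$, and then refining the batches, we get
$$\limsup\ \mathcal I(u;\mathsf D,\mathsf E\mid Q_t)/p\le\int_0^1\bar\Psi\{x(a,\tau)\}\,da. \tag{A.12}$$
Here the indicator $\mathsf E$ contributes at most $\log2$.

*(iv) Comparison of areas.* Define
$$\Xi(a,\tau)=a\bar\Psi(x)+\tfrac12\{\tau x-1-\log(\tau x)\}\quad\text{at }x=x(a,\tau).$$
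The root is locally Lipschitz in $(a,\tau)$, and the expression is stationary in $x$ there. Hence $\partial_a\Xi=\bar\Psi(x)$ and $\partial_\tau\Xi=(x-1/\tau)/2$. Also $\Xi(0,\tau)=0$, so the right side of (A.12) equals $\Xi(1,\tau)$. Since $\iota(x)\le x^{-1/2}$ for $x\le1$, we have $\Xi(1,\tau)\to0$ as $\tau\to\infty$.

For any bounded input, Guo et al. (2005) show that $\mathcal I(u;Q_t)=\frac12\int_0^t\mathsf m(Q_s)\,ds$. Apply this both unconditionally and given $(\mathsf D,\mathsf E)$. For $t_0<t_1$, the chain rule gives
$$\mathcal I(u;\mathsf D,\mathsf E\mid Q_{t_0})\ge\frac12\int_{t_0}^{t_1}\{\mathsf m(Q_t)-\mathsf m(Q_t,\mathsf D,\mathsf E)\}\,dt .$$
The integrand is nonnegative. Fatou's lemma and (A.10)–(A.12) now yield
$$\Xi(1,\tau_0)\ge\Xi(1,\tau_0)-\Xi(1,\tau_1)+\frac{P_\infty}2\int_{\tau_0}^{\tau_1}\{x(1,\tau)-\nu^2\}_+\,d\tau .$$
Take $\tau_0$ so small that $x(1,\tau_0)>\nu^2$, and let $\tau_1\to\infty$. This forces $P_\infty=0$. ∎

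**Proof of Theorem 3.2.** First fix $(\eta,T,M)$. Step 1 gives error $O_P\{(p/n)^{1/4}\}$.

Consider one pass of Step 2, starting from error $\rho\le(p/n)^{1/8}$. The component of $S$ orthogonal to both $u$ and $b$ has squared norm $\sum f^2$ times an independent $\chi^2_{p-2}$ variable. The component along $v$ is centered, with variance at most $CmI_*(1+\rho^2/\lambda^2)$. By Chebyshev's inequality, its square exceeds $(\ell\log n)^{1/2}$ times this bound with probability $o(1/\log n)$.

Combine these facts with Lemma A.4 and (A.5). With probability $1-o(1/\log n)$, we have $u^\top S>0$, and the new error is at most
$$C\sqrt{p/(mI_*)}+o(\rho)\le C\sqrt{r_m\max(\rho,r_m)}+o(\rho). \tag{A.13}$$
The last inequality uses $\lambda=o\{\max(\rho,r_m)\}$ and (A.3).

There are $O(\log n)$ passes, so (A.13) holds in all of them with probability tending to one. It keeps the error below $(p/n)^{1/8}$. By (A.3), $r_m\le3r_{2m}$, so the ratio $z=\rho/r_m$ passes to a value at most $\max(z/4,C)$. Initially $z=O_P\{(n/p)^{1/4}\}$, and there are $\frac12\log_2(n/p)-O(1)$ passes. Hence $b_0$ has error at most $C_\eta r_n$ with probability tending to one, where $C_\eta$ depends only on $\eta$ and $\gamma$.

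Every step is rotation equivariant, so the law of the error does not depend on $u$. By Theorem 3.1, the error of $b_0$ is therefore at least $r_n/2$ with probability tending to one.

Condition on $b_0$ and apply (A.9) along subsequences, with $\tau=0$ and $a=1-9\eta$. Since $x(a,0)\to1$ as $a\to1$, we can make $x_T$ arbitrarily close to one by choosing first $\eta$, then $T$, then $M$. Lemma A.5 also gives $\hat r^2/r_n^2\to x_T$. These limits are uniform over the models. A diagonal choice of sufficiently slow tuning sequences proves (1).

For (2), equivariance gives $\hat u=c_\rho u+\rho v$, where $v$ is uniform on the unit sphere of $u^\perp$ and independent of $\rho$. Thus
$$\sqrt p\,a^\top(\hat u-u)/r_n=(\rho/r_n)\sqrt p\,a^\top v+O_P(\sqrt p\,r_n|a^\top u|).$$
The variable $\sqrt p\,a^\top v/\{1-(a^\top u)^2\}^{1/2}$ is asymptotically standard normal. Slutsky's theorem completes the proof. ∎

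**Proof of Theorem 3.3.** Let $F_0$ be the logistic distribution. Put $J=\lceil C_1(n^2/p)^{1/5}\rceil$, where $C_1$ is a large constant, and divide $[0,1)$ into $J$ equal cells. Let $\mathcal F_n$ consist of the distributions obtained from $F_0$ by moving the mass $w_j\asymp1/J$ of each cell to one point $\tau_j$ in that cell. Since $\|F-F_0\|_\infty\le1/J$, condition (A1) holds.

For $r\le1/2$, the density of $Z-c_rV$ is bounded below on $[-1,2]$. Each atom contributes a nonnegative Gaussian bump to $\dot P$, so
$$I(r)\ge4E\dot P^2\ge c\sum_jw_j^2/r\ge c/(Jr).$$
Thus $r_n\le CpJ/n$, which is the first assertion.

Now draw the $\tau_j$ independently, each from $F_0$ conditioned on its cell. Then $EF=F_0$. Let $\bar P_u$ be the resulting mixture law of the sample, and let $P_u^0$ be its law under $F_0$.

Condition on the covariates and inspection times. Responses from different cells are independent. Consider cell $j$, and let $n_j$ be the number of values $U_l=Z_l-u^\top X_l$ in it. Write $e_\tau=F-F_0$ on this cell, and let $\tau,\tau'$ be independent copies of $\tau_j$. The chi-squared divergence of the responses in the cell satisfies
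$$1+\chi^2_j\le E_{\tau,\tau'}\exp\Big\{\sum_l\frac{e_\tau(U_l)e_{\tau'}(U_l)}{F_0(U_l)\{1-F_0(U_l)\}}\Big\}\le\exp(Cn_j^2/J^4).$$
The second inequality is Hoeffding's lemma, since the sum is centered and bounded by $Cn_j/J^2$. As $En_j^2\le Cn^2/J^2$,
$$\mathrm{KL}(\bar P_u,P_u^0)\le Cn^2/J^5\le Cp/C_1^5 .$$

A single observation has the same law under $\bar P_u$ and $P_u^0$. For any unit vector $u_0$, therefore,
$$\mathrm{KL}(\bar P_u,P^0_{u_0})=\mathrm{KL}(\bar P_u,P_u^0)+\mathrm{KL}(P_u^0,P_{u_0}^0)\le Cp/C_1^5+n\|u-u_0\|^2/8 .$$

For small $\kappa$, there are $e^{c_1p}$ unit vectors within $C\kappa$ of $u_0$ at mutual distances at least $\kappa$, with $c_1$ an absolute constant. Take $\kappa=c_2\sqrt{p/n}$. Choose $c_2$ small and $C_1$ large, so that the last display is at most $c_1p/4$ on this set. Fano's inequality gives the second assertion. ∎

**Proof of Corollary 3.4.** If $j\notin\mathcal A$, the screening sum is conditionally normal with mean zero and variance at most $m$. The probability of any false selection is therefore at most $2/p$.

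If $j\in\mathcal A$, the summands have mean $u_jE(\theta y)$ and are sub-Gaussian with an absolute constant. Their sums deviate from their means by $O_P(\sqrt{m\log p})$, uniformly in $j$. Hence all these indices are selected with probability tending to one.

On the event $\hat{\mathcal A}=\mathcal A$, the estimator equals that of Theorem 3.2 for the true submodel and $n-m$ observations. Finally, $r_{n-m}/r_n\to1$ by (A.3). ∎
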